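# An Embedding under Exact or Uncertain Measurements, in a Dimension Independent of Their Number

Claude

*Autonomous unpublished manuscript*

***Abstract*—The classical bounds on the dimension needed to preserve m distances or correlations grow with m: logarithmically when errors are allowed, and as √m when they are not. This paper gives a bound with no such growth. To any family of quadratic measurements, each exact or known within a range, we attach a number σ, the largest load that the family places on a single direction. We prove that a linear map into O(1+σ) dimensions respects all the measurements. The core result states that real quadratic equations $z^\top A_kz=\operatorname{tr}A_k$, with orthonormal $A_k$, have a common solution whenever $\|\sum_kA_k^2\|$ is below an absolute constant. This improves a theorem of Barvinok and Rudelson by a factor of order m and is optimal up to the constant. For balanced, well-conditioned semidefinite systems of order n, it lowers the Barvinok–Pataki rank bound from √(2m) to the parameter count O(1+m/n). For correlation ranges on a data graph, we also give a globally convergent anytime algorithm.**

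***Index Terms*—Dimensionality Reduction, Distance Ranges, Quadratic Equations, Semidefinite Programming, Morse Theory**

## I. Introduction

An embedding replaces high-dimensional data by a few coordinates that retain selected relations among the objects. Squared norms, squared distances and correlations of normalized points are all quadratic in the coordinates. An embedding problem is therefore a system of quadratic equations, or of inequalities when the information is uncertain.

The MoDE method [1] starts from exact norms and from correlation ranges on the edges of a data graph. It works in the plane, where the ranges may be infeasible, and leaves higher dimensions to future work. The basic question for such an extension is: *how many dimensions guarantee that every measurement can be respected?*

There are two classical answers for $m$ measurements. Random projection preserves $m$ distances within a factor $1\pm\epsilon$ in $O(\epsilon^{-2}\log m)$ dimensions [2], [3]. The Barvinok–Pataki theorem preserves them exactly in at most $\sqrt{2m}$ dimensions [4], [5]. Both bounds grow with the dataset, and for relative errors a sparse data graph does not by itself prevent this [6] (see also [7]). Ranks in random semidefinite programs are studied in [8].

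The closest earlier result is due to Barvinok and Rudelson [9]. For orthonormal symmetric matrices $A_1,\dots,A_m$, they proved by Fourier analysis that the equations $z^\top A_kz=\operatorname{tr}A_k$ are solvable if $\|\sum_kA_k^2\|\le\eta/m$, where $\eta$ is an absolute constant.

The **contributions** of this paper are:

1. solvability under the condition $\|\sum_kA_k^2\|\le\eta$, which is optimal up to the value of $\eta$ (Theorem 2);
2. a dimension bound for any mixture of exact and uncertain measurements, with no sparsity or randomness assumption (Theorem 1);
3. a rank bound of optimal order for balanced, well-conditioned semidefinite systems (Corollary 5);
4. an anytime algorithm for data graphs that reads only the ranges (Theorem 6).

The proof of the core result is topological. Studying quadrics through the negative eigenvalues of their linear combinations goes back to Agrachev (see [10]). Deducing connectivity from a bound on Morse indices follows Andreotti and Frankel [11]. Discarding a few bad directions by a trace estimate is familiar from discrepancy theory [12]. The new ingredient is a function that combines these ideas over all spectral scales without losing a logarithm.

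### A. Notation

The space $\mathbb S^d$ of real symmetric $d\times d$ matrices has inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and norm $\|\cdot\|_F$. Orthonormality of matrices refers to this product. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\dagger$ is the pseudoinverse. We write $A=A_+-A_-$ for the decomposition into positive and negative parts, and $(t)_\ell^u$ for the point of $[\ell,u]$ nearest to $t$.

## II. Problem Formulation

Let $X\in\mathbb R^{d\times n}$ have columns $x_1,\dots,x_n$. A *measurement* is a number $\langle Q_k,X^\top X\rangle$ with $Q_k\in\mathbb S^n$. It equals $\operatorname{tr}A_k$, where $A_k:=XQ_kX^\top$. For example, a squared distance corresponds to $A_k=(x_i-x_j)(x_i-x_j)^\top$.

Each measurement has a tolerance $\delta_k\ge0$. If it is known to lie in a range, $\delta_k$ is the distance from its value to the nearer endpoint. We seek an embedding $Y=LX$, with $L\in\mathbb R^{p\times d}$, that meets the following requirement.

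- **Objective:**
$$\left|\operatorname{tr}(LA_kL^\top)-\operatorname{tr}A_k\right|\le\delta_k,\qquad k=1,\dots,m.\tag{1}$$

**Definition 1** (Load)**.** Let $\Gamma_{kl}:=\langle A_k,A_l\rangle$ and $D:=\operatorname{diag}(\delta_1^2,\dots,\delta_m^2)$. The *load* of the measurements is
$$\sigma:=\|V\|,\qquad V:=\sum_{k,l}\big[(\Gamma+D)^\dagger\big]_{kl}\,A_kA_l .$$

If $c^{(i)}$ are orthonormal eigenvectors of $\Gamma+D$ with eigenvalues $\gamma_i$, then
$$V=\sum_{i:\gamma_i>0}\frac1{\gamma_i}\Big(\sum_kc^{(i)}_kA_k\Big)^2.\tag{2}$$
The same diagonalization shows that $M\mapsto\sum_{k,l}M_{kl}A_kA_l$ preserves the semidefinite order.

**Exact measurements.** If $D=0$, then (2) reads $V=\sum_iB_i^2$, where $(B_i)$ is an orthonormal basis of $\mathcal L:=\operatorname{span}\{A_k\}$. This sum does not depend on the basis, and we denote its norm by $\sigma(\mathcal L)$.

**Ranges.** If all $\delta_k>0$, then $(\Gamma+D)^{-1}\preceq D^{-1}$, whence
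$$\sigma\le\Big\|\sum_k\delta_k^{-2}A_k^2\Big\|.\tag{3}$$

*Remark 1* (Meaning of the load). The number $\operatorname{tr}V\le m$ counts independent measurements, discounting those with wide ranges. A unit direction $w$ carries the share $w^\top Vw$ of this count. For orthonormal data with exact norms and exact correlations on a graph with degrees $d_i$, one finds $V=\operatorname{diag}(1+d_i/2)$. The load thus extends the maximum degree to measurements that need not be sparse in any basis.

## III. Embedding Dimension

The main result bounds the dimension by the load alone. All proofs are in the Appendix.

**Theorem 1** (Dimension bound)**.** *There is an absolute constant $C$ with the following property. For all $A_1,\dots,A_m\in\mathbb S^d$, all tolerances $\delta_k\ge0$, and every positive integer $p\ge C\sigma$, some $L\in\mathbb R^{p\times d}$ satisfies (1).*

It is derived from the exact, one-dimensional case.

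**Theorem 2** (Real quadratic equations)**.** *There is an absolute constant $\eta>0$ with the following property. If a subspace $\mathcal L\subseteq\mathbb S^N$ has $\sigma(\mathcal L)\le\eta$, then some $z\in\mathbb R^N$ satisfies*
$$z^\top Az=\operatorname{tr}A\qquad\text{for all }A\in\mathcal L.$$

When $\dim\mathcal L=m$ and $\sigma(\mathcal L)=O(m/N)$, as for independent Gaussian forms, the condition of [9] allows order $\sqrt N$ equations. Theorem 2 allows order $N$.

*Remark 2* (Optimality). For $\mathcal L=\mathbb S^d$ we have $\sigma(\mathcal L)=(d+1)/2$. Exact preservation forces $L^\top L=I$, hence $p\ge2\sigma-1$. Direct sums of this example have the same load and arbitrarily many measurements. Both theorems are therefore optimal up to their constants.

### A. Uncertain Measurements

**Corollary 3** (Uniform error)**.** *For any $A_1,\dots,A_m\in\mathbb S^d$ and $p\ge1$, some $L\in\mathbb R^{p\times d}$ satisfies*
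$$\max_k\left|\operatorname{tr}(LA_kL^\top)-\operatorname{tr}A_k\right|\le\sqrt{\frac Cp}\;\Big\|\sum_kA_k^2\Big\|^{1/2}.$$

By comparison, the error of a Gaussian projection on a single measurement has order $\|A_k\|_F/\sqrt p$, before any union bound is taken.

**Corollary 4** (Distance ranges)**.** *Let $a_e$ be the unit directions of the edges of a data graph. Put $\Lambda:=\|\sum_ea_ea_e^\top\|$, and let $\gamma$ be the least nonzero eigenvalue of the matrix $(\langle a_e,a_f\rangle^2)_{e,f}$. For every $\epsilon\ge0$, a linear map into*
$$p=\left\lceil \frac{C\Lambda}{\gamma+\epsilon^2}\right\rceil$$
*dimensions preserves all squared edge lengths within a factor $1\pm\epsilon$.*

The value $\epsilon=0$ is allowed, and the number of edges does not appear.

### B. Exact Measurements

**Corollary 5** (Rank in semidefinite programming)**.** *Let $Q_1,\dots,Q_m\in\mathbb S^n$ be linearly independent, with span $\mathcal Q$. Suppose that the system*
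$$\langle Q_k,Z\rangle=b_k\quad(k=1,\dots,m),\qquad Z\succeq0$$
*is feasible, and let $r_*$ be the least rank of a solution.*

*(a) If $\sigma_*$ is the infimum of $\sigma(Z^{1/2}\mathcal QZ^{1/2})$ over all solutions $Z$, then*
$$2\sigma_*-1\le r_*\le C\sigma_*+1.$$

*(b) If some positive definite solution has condition number at most $\kappa$, then $r_*\le\lceil C\kappa^2\sigma(\mathcal Q)\rceil$.*

Taking traces gives $\sigma(\mathcal Q)\ge m/n$. Call the system *balanced* if $\sigma(\mathcal Q)=O(m/n)$. This holds, for instance, when $\mathcal Q$ is invariant under conjugation by an irreducible group of orthogonal matrices, because $V$ is then scalar. For balanced systems with bounded $\kappa$, part (b) gives rank $O(1+m/n)$. With $m=O(n)$, the rank is constant, whereas [4], [5] give $O(\sqrt n)$.

This order is optimal for *each* balanced system. If $p<m/n$, the right-hand sides attained in rank at most $p$ form a polynomial image of $\mathbb R^{p\times n}$, which is a null set in $\mathbb R^m$. Those attained with condition number below any fixed $\kappa>1$ form a nonempty open set.

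## IV. Algorithm

Theorems 1 and 2 are existence results with large constants, and their proofs do not give a polynomial-time method. Moreover, the load can be comparable to $d$ when there are many more points than coordinates. In the graph setting of [1], an elementary argument yields a nonlinear embedding, computed from the ranges alone, with explicit constants.

Let $G$ have maximum degree $d_{\max}$, and put $s:=d_{\max}+1$. Normalize the data to unit length; the known norms are restored by rescaling the output. Each edge has a correlation range $[\ell_{ij},u_{ij}]$. Set $\ell_{ii}=u_{ii}=1$, and give the remaining pairs the range $\mathbb R$. For $Y\in\mathbb R^{p\times n}$, the least-squares objective of [1] has the analogue
$$f(Y):=\tfrac12\|S\|_F^2,\qquad S_{ij}:=\langle y_i,y_j\rangle-\big(\langle y_i,y_j\rangle\big)_{\ell_{ij}}^{u_{ij}}.\tag{4}$$

> **Algorithm 1** Range fitting in $p$ dimensions
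>
> **Input:** $G$, the ranges, and any $Y\in\mathbb R^{p\times n}$
>
> **repeat**
> 1. Compute $S$ from (4).
> 2. For each $i$, choose an orthogonal projection $P_i$ of rank $p-s$ that annihilates $y_i$ and the vectors of all neighbors of $i$.
> 3. Let $H$ be the block matrix $(S_{ij}P_iP_j)_{i,j}$. Find a unit eigenvector for its least eigenvalue, arranged as $U\in\mathbb R^{p\times n}$.
> 4. Replace $Y$ by a minimizer of $f$ on the union of the lines $Y+tYS$ and $Y+tU$, $t\in\mathbb R$.
>
> **Output** (at any time)**:** $Y$

**Theorem 6** (Convergence of Alg. 1)**.** *Let $Z\succeq0$ satisfy all the ranges, and assume one of the following:*

*(a) on every edge, $Z_{ij}$ is at least $\epsilon>0$ away from both endpoints, and $p\ge(1+1/\epsilon)s$;*

*(b) $Z$ is positive definite with condition number at most $\kappa$, and $p\ge(\kappa+2)s$.*

*Then every local minimum of $f$ has value zero. From any initialization, $f$ decreases to zero along the iterates, and every limit point satisfies all the ranges.*

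*Remark 3* (Related guarantees). Problem (4) is a Burer–Monteiro factorization [13]. General exactness guarantees for such factorizations use $p$ of order $\sqrt m$ [14]. Approximate optimality in constant rank was proved for diagonal constraints in [15], and with a degree-dependent gap for interval constraints containing zero in [16]. The projected test directions in our proof are of the same kind as theirs, and moving orthogonally to a configuration goes back to Nash [17]. The conclusion here is exact feasibility.

## V. Conclusion

The dimension needed to respect a family of quadratic measurements is at most a constant times one plus its load. For exact semidefinite systems, the least load and the least rank agree up to absolute constants. It remains open to find the map of Theorem 1 in polynomial time, and to determine the best $\eta$ in Theorem 2.

## VI. Appendix: Analysis

### A. Quadratic Equations

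Fix $\mathcal L\subseteq\mathbb S^N$ of dimension $m\ge1$, and write $\sigma=\sigma(\mathcal L)$. The hypothesis enters through one fact: for every $w\in\mathbb R^N$,
$$\text{the quadratic form }B\mapsto\|Bw\|^2\text{ on }\mathcal L\text{ has trace at most }\sigma\|w\|^2.\tag{5}$$
In particular, $\|B\|^2\le\sigma\|B\|_F^2$ for $B\in\mathcal L$.

Let $\mathcal E$ be the set of pairs $(A,v)$ with $A\in\mathcal L\setminus\{0\}$ and $v\in\mathbb R^N$ a unit vector. Call a pair *bad* if
$$\operatorname{tr}A\le0\quad\text{and}\quad v^\top Av\ge0.$$
We will deform a sphere of dimension $m-1$ in $\mathcal E$ away from all bad pairs. A degree argument will then give the solution.

Fix four $C^\infty$ functions on $\mathbb R$, independently of $\mathcal L$:

- $\nu$ takes values in $[0,1]$, equals $1$ on $(-\infty,-3]$, and vanishes on $[-2,\infty)$.
- $\omega$ is nondecreasing, vanishes on $(-\infty,-1]$, and equals $1$ on $[-\frac12,\infty)$.
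- $\chi(t)=e^{-1/t}$ for $t>0$, and $\chi(t)=0$ otherwise.
- $\phi$ is even and equals $t^2$ on $[-1,1]$. For $t>0$, the quantity $t\phi'(t)/\phi(t)$ lies in $[\frac12,2]$, and it equals $\frac12$ for $t\ge2$.

Thus, on $t>0$, the ratio $\phi(t)/t^2$ is nonincreasing and $\phi(t)/\sqrt t$ is nondecreasing. Also, $\phi(t)\le\min(t^2,3\sqrt{|t|})$, the derivative $\phi''$ is bounded, and $\phi(t)\ge1$ for $|t|\ge1$. Define
$$h(A,v):=80\,\omega(v^\top Av)\operatorname{tr}\nu(A)-\operatorname{tr}\phi(A),$$
$$h_j(A,v):=h(2^jA,v),\qquad F:=\sum_{j\in\mathbb Z}\chi(h_j).$$
If $h(A,v)>0$, then $A$ has an eigenvalue below $-2$ and $\operatorname{tr}\phi(A)<80N$. Hence
$$2\le\|A\|\le(80N)^2.\tag{6}$$
The sum defining $F$ is therefore locally finite. So $F$ is smooth on $\mathcal E$, and $F(2A,v)=F(A,v)$.

**Lemma 7** (Detection)**.** *$F>0$ at every bad pair.*

*Proof.* For $t\neq0$, put $t_j=2^j|t|$. Then
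$$\sum_j2^{-j}\phi(2^jt)\le|t|\Big(\sum_{t_j\le1}t_j+3\sum_{t_j>1}t_j^{-1/2}\Big)\le13|t|.$$
For $t<0$, we also have
$$\sum_j2^{-j}\nu(2^jt)\ge|t|\sum_{t_j\ge3}t_j^{-1}\ge|t|/3.$$
At a bad pair, $\omega(2^jv^\top Av)=1$ for all $j$. Moreover, $\operatorname{tr}A_+\le\operatorname{tr}A_-$ and $\operatorname{tr}A_->0$. Summing over the eigenvalues gives
$$\sum_j2^{-j}h_j\ge\Big(\frac{80}3-26\Big)\operatorname{tr}A_->0.$$
Some $h_j$ is thus positive. □

For $B\in\mathcal L$ and $u\perp v$, dots denote derivatives at $t=0$ along the curve
$$t\mapsto\Big(A+tB,\ \frac{v+tu}{\|v+tu\|}\Big).$$
Call a pair with $F>0$ *normalized* if the largest $j$ with $h_j>0$ is $0$. Any pair with $F>0$ can be normalized by multiplying $A$ by a power of two, and it then satisfies (6).

**Lemma 8** (Concave directions)**.** *There is an absolute constant $\eta>0$ such that the following holds when $\sigma\le\eta$. At each normalized pair, there is a subspace $W\subseteq\mathcal L\times v^\perp$ of dimension at least $m$ such that all $(B,u)\in W$ satisfy*
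$$\ddot F\le-\Big(\sum_j4^j\chi'(h_j)\Big)\|B\|_F^2,\tag{7}$$
$$u^\top Au-(v^\top Av)\|u\|^2\le-\|u\|^2.\tag{8}$$

*Proof.* Let $e_i$ be orthonormal eigenvectors of $A$, with eigenvalues $\lambda_i$. Let $E$ be the span of those with $\lambda_i<-2$. Put
$$r:=\dim E,\qquad \rho:=v^\top Av,\qquad\Psi_j:=\operatorname{tr}\phi(2^jA),\qquad J:=\{j:h_j>0\}.$$
We obtain $W$ by imposing at most $r$ linear conditions on $\mathcal L\times E$.

*Step 1: sizes.* Since $h_0>0$, we have $\rho>-1$ and $r\le\Psi_0<80r$. In particular, (8) holds for every $u\in E$. For $j\le0$ we have $\Psi_j\le2^{j/2}\Psi_0$, so
$$\sum_{j\in J}\Psi_j\le280\,r.\tag{9}$$
For $j\in J$, the number $\tau=\|2^jA\|$ is at least $2$. The monotonicity of $\phi(t)/t^2$ and (5) give
$$\Psi_j\ge\frac{\phi(\tau)}{\tau^2}\|2^jA\|_F^2\ge\frac1\sigma.\tag{10}$$

*Step 2: the spectral terms.* For smooth $g$, the Daleckii–Krein formula [18, Sec. V.3] gives
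$$\frac{d^2}{dt^2}\operatorname{tr}g(A+tB)\Big|_{t=0}=\sum_{i,l}\frac{g'(\lambda_i)-g'(\lambda_l)}{\lambda_i-\lambda_l}\,(e_i^\top Be_l)^2,$$
where the quotient means $g''(\lambda_i)$ if $\lambda_i=\lambda_l$. Take $g=80\theta\nu-\phi$, with a constant $\theta\in[0,1]$. The quotient equals $-2$ when both eigenvalues lie in $[-1,1]$, and it is always bounded by an absolute constant. For an absolute constant $K$, the sum is therefore at most
$$-2\|B\|_F^2+K\sum_{i:|\lambda_i|>1}\|Be_i\|^2.\tag{11}$$
The same bound applies with $(2^jA,2^jB)$ in place of $(A,B)$. Enlarge $K$ so that $K\ge160\max\omega'$.

*Step 3: the factor $\omega$.* Impose the two conditions $u\perp v$ and $\dot\rho=v^\top Bv+2u^\top Av=0$. By (8),
$$\ddot\rho=4u^\top Bv+2\big(u^\top Au-\rho\|u\|^2\big)\le4\|u\|\|Bv\|-2\|u\|^2\le2\|Bv\|^2.$$
For $j<0$ we have $2^j\rho>-\frac12$, so the factor $\omega$ in $h_j$ is locally constant. For $j=0$, since $\dot\rho=0$, its variation contributes only
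$$80\,\omega'(\rho)\,\ddot\rho\,\operatorname{tr}\nu(A)\le Kr\|Bv\|^2\le K\Psi_0\|Bv\|^2$$
to $\ddot h_0$. Together with (11), this yields, for every $j\in J$,
$$\ddot h_j\le4^j\big(-2\|B\|_F^2+R_j(B)\big),$$
where
$$R_j(B):=K\sum_{i:|2^j\lambda_i|>1}\|Be_i\|^2+K\Psi_j\|Bv\|^2.$$

*Step 4: counting.* The sum in $R_j$ has at most $\Psi_j$ terms. By (5), the positive semidefinite form $R_j$ on $\mathcal L$ has trace at most $2K\sigma\Psi_j$. At most that many of its eigenvalues exceed $1$.

For each $j\in J$, require $B$ to be orthogonal to the corresponding eigenvectors, and require $\dot h_j=0$. Then $\ddot h_j\le-4^j\|B\|_F^2$. Since $\chi'$ and $\chi''$ vanish on $(-\infty,0]$, we get $\ddot F=\sum_{j\in J}\chi'(h_j)\ddot h_j$, and (7) follows.

By (10) and (9), the total number of conditions is at most
$$2+\sum_{j\in J}(2K\sigma\Psi_j+1)\le(2K+3)\,\sigma\sum_{j\in J}\Psi_j\le280(2K+3)\,\sigma r.$$
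This is at most $r$ when $\sigma\le\eta:=1/(280(2K+3))$. □

The next lemma is standard Morse theory.

**Lemma 9** (Deformation)**.** *Let $\Phi$ be a smooth function on a closed manifold $\mathcal M$, and let $a<b$. Suppose that at every critical point with $\Phi\ge a$, the Hessian has at least $m$ negative eigenvalues. Then every continuous map from the $(m-1)$-sphere to $\mathcal M$ is homotopic to a map into $\{\Phi<b\}$.*

*Proof.* Approximate $\Phi$ in $C^2$ by a Morse function $\tilde\Phi$ [19, Cor. 6.8]. For a close enough approximation, every critical point of $\tilde\Phi$ in $\{\Phi\ge a\}$ has index at least $m$. Otherwise, a limit of such points would violate the hypothesis. We can also choose a regular value $c$ of $\tilde\Phi$ with
$$\{\tilde\Phi\ge c\}\subseteq\{\Phi\ge a\},\qquad\{\tilde\Phi\le c\}\subseteq\{\Phi<b\}.$$
Up to homotopy, $\mathcal M$ is obtained from $\{\tilde\Phi\le c\}$ by attaching one cell for each critical point above $c$, of dimension equal to its index [19, Sec. 3]. These cells have dimension at least $m$. Cellular approximation [20, Thm. 4.8] moves an $(m-1)$-sphere off all of them. □

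**Lemma 10** (Avoiding bad pairs)**.** *Let $\sigma\le\eta$, and let $\Sigma$ be the unit sphere of $\mathcal L$. There is a continuous map $\xi\mapsto(A(\xi),v(\xi))$ from $\Sigma$ to $\mathcal E$ that takes no bad value, and for which $A(\cdot)$ is homotopic in $\mathcal L\setminus\{0\}$ to the inclusion of $\Sigma$.*

*Proof.* We may assume that bad pairs exist. Let $\mathcal M$ be the quotient of $\mathcal E$ by $(A,v)\sim(2A,v)$. It is a closed manifold, namely the product of $\Sigma$, a circle, and the unit sphere of $\mathbb R^N$. The quotient map is a covering.

The bad pairs form a compact subset of $\mathcal M$. By Lemma 7, $F\ge3a$ on this subset for some $a>0$. For $0<\beta\le a$, define on $\mathcal M$
$$\Phi:=F+\beta\psi,\qquad\psi(A,v):=\frac{v^\top Av}{\|A\|_F}\in[-1,1].$$
Then $\Phi\ge3a$ at bad pairs, and $\Phi\ge2a$ implies $F\ge a$.

Normalized pairs with $F\ge a$ lie in the compact subset of $\mathcal E$ given by (6) and $F\ge a$. On that subset, $\sum_j4^j\chi'(h_j)\ge c_1$ for some $c_1>0$. The derivative $\ddot\psi$ is a quadratic form in $(B,u)$ whose coefficients are bounded there. By (8), its part involving only $u$ is at most $-2\|u\|^2/\|A\|_F$ for $(B,u)\in W$. Absorbing the mixed terms gives
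$$\ddot\psi\le c_2\|B\|_F^2-c_3\|u\|^2\qquad\text{on }W.$$
The positive constants $c_1,c_2,c_3$ may depend on $\mathcal L$, but not on the pair.

Choose $\beta<c_1/c_2$. By (7), $\ddot\Phi$ is negative definite on $W$. At a critical point, $\ddot\Phi$ is the Hessian. Lemma 9 therefore applies with the levels $2a$ and $3a$. Apply it to the image in $\mathcal M$ of the map $\xi\mapsto(\xi,v_0)$, where $v_0$ is a fixed unit vector, and lift the resulting homotopy to $\mathcal E$. □

*Proof of Theorem 2.* The case $\mathcal L=\{0\}$ is trivial. Otherwise, take the map of Lemma 10 and put $\alpha:=\max(-v^\top Av,0)$, a continuous function on $\Sigma$. At every point, $\operatorname{tr}A>0$ or $\alpha>0$. By compactness, there is $R>0$ such that $\operatorname{tr}A+R\alpha^2>0$ on all of $\Sigma$.

Let $\Pi$ be the orthogonal projection of $\mathbb S^N$ onto $\mathcal L$. For $t\in[0,1]$, define
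$$T_t:=\Pi\big(I-tR\alpha\,vv^\top\big):\Sigma\to\mathcal L .$$
We have $\langle A,T_1\rangle=\operatorname{tr}A+R\alpha^2>0$, so the segment from $A$ to $T_1$ avoids zero. Thus $T_1$ is homotopic in $\mathcal L\setminus\{0\}$ to the inclusion of $\Sigma$, which is not null-homotopic.

Since $T_0$ is constant, $T_t(\xi)=0$ for some $t$ and $\xi$. The vector $z=\sqrt{tR\alpha(\xi)}\,v(\xi)$ satisfies $\Pi(I-zz^\top)=0$, as required. □

### B. Embeddings

*Proof of Theorem 1.* We turn each range into two equations by adding variables. Put $q_0=\lceil1/\eta\rceil$, $q=q_0p$ and $C=2q_0/\eta$. Work in $(\mathbb R^d)^p\oplus(\mathbb R^{2q})^m$. On the second summand, let $E_k$ and $J_k$ act on the $k$-th block as $I_{2q}$ and $\operatorname{diag}(I_q,-I_q)$, respectively, and as zero elsewhere. Let $\mathcal L$ be spanned by the matrices $0\oplus E_k$ and
$$\tilde A_k:=\frac1p(I_p\otimes A_k)\oplus\frac{\del_k}{2q}J_k .$$

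The matrices $0\oplus E_k$ are orthogonal to each other and to every $\tilde A_l$. The Gram matrix of the $\tilde A_k$ is
$$\tilde\Gamma=\frac\Gamma p+\frac D{2q}\succeq\frac{\Gamma+D}{2q}.$$
Both sides have the same kernel, so $\tilde\Gamma^\dagger\preceq2q(\Gamma+D)^\dagger$.

The sum of squares of an orthonormal basis of $\mathcal L$ is the block-diagonal matrix
$$\sum_{k,l}\tilde\Gamma^\dagger_{kl}\tilde A_k\tilde A_l+\frac1{2q}\sum_k(0\oplus E_k).$$
On $(\mathbb R^d)^p$, its norm is at most $2q\sigma/p^2=2q_0\sigma/p\le\eta$. On the $k$-th added block, its norm is
$$\frac{\delta_k^2\tilde\Gamma^\dagger_{kk}}{4q^2}+\frac1{2q}\le\frac1q\le\eta,$$
because $\tilde\Gamma\succeq D/(2q)$ implies $\delta_k^2\tilde\Gamma^\dagger_{kk}\le2q$.

Theorem 2 now gives $z_1,\dots,z_p\in\mathbb R^d$ and $w\in(\mathbb R^{2q})^m$ such that, for every $k$,
$$w^\top E_kw=2q,\qquad\frac1p\sum_{i=1}^pz_i^\top A_kz_i+\frac{\delta_k}{2q}\,w^\top J_kw=\operatorname{tr}A_k.$$
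Since $|w^\top J_kw|\le w^\top E_kw$, the matrix $L$ with rows $z_i^\top/\sqrt p$ satisfies (1). □

*Proof of Corollary 3.* Unless all $A_k$ vanish, take $\delta_k^2=C\|\sum_lA_l^2\|/p$ for every $k$, and use (3). □

*Proof of Corollary 4.* Take $A_e=a_ea_e^\top$ and $\delta_e=\epsilon$. Eigenvectors in the kernel of $\Gamma$ contribute zero to (2), and all others have $\gamma_i\ge\gamma+\epsilon^2$. Hence $V\preceq(\gamma+\epsilon^2)^{-1}\sum_eA_e^2$. Since $A_e^2=a_ea_e^\top$, Theorem 1 applies. □

*Proof of Corollary 5.* Given a solution $Z$, apply Theorem 1 with $X=Z^{1/2}$ and all $\delta_k=0$. Then $Z^{1/2}L^\top LZ^{1/2}$ is a solution of rank at most $p$, which gives the upper bound in (a).

If $Z$ has rank $r_*$, then $Z^{1/2}\mathcal QZ^{1/2}$ lies in a copy of $\mathbb S^{r_*}$. Its load is therefore at most $(r_*+1)/2$, which gives the lower bound.

For (b), take the $Q_k$ orthonormal, and rescale so that $I\preceq Z\preceq\kappa I$. The matrices $A_k=Z^{1/2}Q_kZ^{1/2}$ have Gram matrix $\Gamma\succeq I$. Consequently,
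$$V\preceq\sum_kA_k^2=Z^{1/2}\Big(\sum_kQ_kZQ_k\Big)Z^{1/2}\preceq\kappa^2\sigma(\mathcal Q)\,I.\qquad\square$$

### C. Convergence

*Proof of Theorem 6.* Half the squared distance to a box has the residual as its gradient, and this gradient is 1-Lipschitz. Hence $\nabla f=2YS$.

Suppose that $YS=0$ and $S\ne0$. Then $\langle S,Y^\top Y\rangle=0$. The projection of $Y^\top Y$ onto the box of ranges is $Y^\top Y-S$, so every $Z'$ in that box satisfies
$$\langle S,Z'\rangle\le\langle S,Y^\top Y-S\rangle=-\|S\|_F^2<0.\tag{12}$$
We claim that $H$ has a negative eigenvalue, for any choice of the $P_i$.

*Case (a).* We have $p-2s\le\operatorname{tr}(P_iP_j)\le p-s$, with equality on the right when $i=j$. The matrix
$$Z'_{ij}:=Z_{ij}\,\frac{\operatorname{tr}(P_iP_j)}{p-s}$$
has unit diagonal and differs from $Z$ entrywise by at most $s/(p-s)\le\epsilon$. It therefore lies in the box. By (12), $\langle H,Z\otimes I_p\rangle=(p-s)\langle S,Z'\rangle<0$.

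*Case (b).* Applying (12) to $Z$ gives $\operatorname{tr}S_+<\kappa\operatorname{tr}S_-$. Let $\Omega$ be the projection onto the negative eigenspace of $S$, and put $Q=\bigoplus_i(I-P_i)$. Then
$$H=(I-Q)(S\otimes I_p)(I-Q),$$
and $\operatorname{tr}(Q(M\otimes I_p))=s\operatorname{tr}M$ for every $M$. Expanding, and using $S\preceq S_+$ and $0\preceq\Omega\preceq I$ in the term with two factors $Q$, we obtain
$$\langle H,\Omega\otimes I_p\rangle\le-(p-2s)\operatorname{tr}S_-+s\operatorname{tr}S_+<0.$$

This proves the claim. Let $U$ be a unit eigenvector of $H$ with eigenvalue $\lambda<0$. Its $i$-th column lies in the range of $P_i$, so $Y^\top U+U^\top Y$ vanishes on the diagonal and on the edges. Also, $\langle S,U^\top U\rangle=\lambda$. Thus
$$f(Y+tU)\le f(Y)+\lambda t^2+t^4/2.$$
Whenever $f(Y)>0$, one of the two lines in Step 4 therefore contains points of smaller value arbitrarily close to $Y$. This proves the assertion on local minima.

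The diagonal terms make $f$ coercive, so the iterates are well defined and bounded. Their values decrease to some $f_*$. Along a subsequence, $(Y,(P_i),U)$ converges to a triple that again satisfies Steps 2 and 3.

If $f_*>0$, a fixed step along one of the two lines of the limiting triple has value below $f_*$. By continuity, the same holds for late iterates of the subsequence, which is impossible. Hence $f_*=0$. □
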